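# What the optimal consumption rule reveals about the network in a spatial AK growth model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the AK growth model on a strongly connected network, with non-negative capital and constant relative risk aversion $\gamma\neq1$, and ask whether the optimal consumption rule determines the economy. Let $\Omega$ be the set of endowments at which the known explicit solution fails. We prove that the rule on any subset of $\Omega$ of positive Lebesgue measure determines $\gamma$ and, up to scale, the welfare weights. Under a Kalman rank condition, which on every network holds for almost all productivities, it also determines every link weight, and the productivities up to an unavoidable trade-off with the discount rate. Without the rank condition, the rule on the whole orthant determines the same data whenever at most one node receives capital from all the others. For undirected graphs this condition is sharp. The proofs rest on a formula for the range of the Hessian of the value function and on Poisson brackets.

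*Key words:* Inverse optimal control; State constraints; Value function; Graphs and networks; Identification; AK production function.

*AMS 2020:* 49N45, 49K15, 49L20, 91B62, 93B07.

## 1. Introduction

### 1.1. Motivation of the paper

Spatial AK models describe a planner who chooses consumption at many locations while capital diffuses between them [2, 3, 4]. Calvia, Gozzi, Leocata, Papayiannis, Xepapadeas and Yannacopoulos [5] placed the locations on a weighted graph, partly with a view to calibration. They proved that the value function is continuously differentiable, and they computed it when all pairs of nodes are linked strongly enough.

Their formula depends on the network only through one eigenvalue and one eigenvector. For two identical regions it does not depend on the link at all. A calibration based on this formula therefore cannot recover the network from the planner's decisions.

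The formula fails when the constraint that capital be non-negative binds. This can happen on networks [5] and also in continuous space [12], and no general explicit solution is then known. We ask whether the network stays hidden in that regime: *can two different economies have the same optimal consumption rule?* The data are endowments and the consumption chosen at them. Capital flows and capital accumulation are not observed.

### 1.2. Main contributions of the paper

Throughout, the network is strongly connected, possibly directed, and $\gamma\ne1$. Rescaling the welfare weights does not change the consumption rule. Neither does adding $s$ to every productivity and $(1-\gamma)s$ to the discount rate. Identification is meant up to these two operations. Let $\Omega$ be the open set of endowments where the explicit formula fails. We prove the following.

1. Almost everywhere, the range of the Hessian of the value function is the invariant subspace generated by the Frobenius eigenvector and the nodes whose constraint binds at some time (Theorem 3.4).
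2. The rule on any subset of $\Omega$ of positive measure identifies risk aversion and the welfare weights. Under a generic rank condition it identifies the whole economy (Theorem 5.1 and Proposition 5.2).
3. Under that rank condition, with risk aversion and welfare weights known, almost every sample of $n^2$ points of $\Omega$ gives the network on $n$ nodes by linear algebra (Corollary 5.3).
4. Every economy on a given connected undirected graph is identified by its full consumption rule if and only if at most one node is adjacent to all the others (Theorem 5.5).

The main result is the second. It says that the state constraint, which destroys the explicit solution, also makes the network visible.

The inverse problem of optimal control goes back to Kalman [8] and, in growth theory, to Kurz [9] and Chang [6]. In those works the dynamics are given and the objective is sought. Mitra and Sorger [10] study which policies can be rationalized by some model. Closer to our question, Adamczyk [1] recovers dynamics from an action-value function. He assumes known rewards and an invertible state value function, which a continuous function of several variables cannot be. Here dynamics and preferences are both unknown, and only the optimal action is observed, on an arbitrarily small set. We know of no earlier identification result for spatial AK models.

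Several of our tools are classical:

- measure multipliers for state constraints, and continuity of the costate (see [7]);
- the symmetry of cross derivatives, as in the integrability theory of demand;
- Jacobi's observation that a common solution of two Hamilton–Jacobi equations also annihilates their Poisson bracket.

Section 2 sets up the problem and Section 3 studies the Hessian. Section 4 proves a rigidity property of the HJB equation, which Section 5 applies to identification. Three proofs are deferred to the appendices.

### 1.3. Notation

We write $\mathbb R^n_+$ and $\mathbb R^n_{++}$ for the closed and open positive orthants, $e_1,\dots,e_n$ for the canonical basis, and $\mathbf 1=\sum_i e_i$. The $i$-th component of $x$ is $x_i$ or $[x]_i$. Inequalities between vectors are componentwise. Gradient and Hessian are $\mathrm D$ and $\mathrm D^2$. Unless another measure is named, "almost every" (a.e.) and "positive measure" refer to Lebesgue measure.

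## 2. The optimal control problem

There are $n\ge2$ nodes. For $i\neq j$, capital flows from $j$ to $i$ at rate $w_{ij}\ge0$, and we put $w_{ii}=0$. Let $L$ be the matrix with off-diagonal entries $w_{ij}$ and zero column sums. The network is *undirected* if $W=(w_{ij})$ is symmetric. With $A=\operatorname{diag}(A_1,\dots,A_n)$, the value function is

$$V(k)=\sup\int_0^\infty e^{-\rho t}U(C(t))\,dt,\qquad U(c)=\sum_{i=1}^n p_i\frac{c_i^{1-\gamma}}{1-\gamma}.$$

The supremum is over locally integrable plans $C\geq0$ for which the solution of $\dot K=(L+A)K-C$, $K(0)=k$, stays in $\mathbb R^n_+$. An *economy* is a tuple $\mathcal E=(W,A,\rho,\gamma,p)$ satisfying the following assumption.

**Assumption 2.1.** The matrix $L$ is irreducible. The numbers $A_i,p_i,\rho,\gamma$ are positive and $\gamma\neq1$. Moreover $\rho>(1-\gamma)\lambda_0$, where $\lambda_0$ is the Frobenius eigenvalue of $L+A$.

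Set

$$G=L+A-\frac{\rho}{1-\gamma}\,\mathrm{Id},\qquad \lambda=\lambda_0-\frac{\rho}{1-\gamma},\qquad \beta=1-\frac1\gamma .$$

Then $\beta<1$, $\beta\ne0$ and $\beta\lambda>0$. Multiplying $K$ and $C$ by $e^{-\rho t/(1-\gamma)}$ turns the problem into

$$\text{maximize } J(C)=\int_0^\infty U(C)\,dt\quad\text{subject to}\quad \dot K=GK-C,\ \ K(0)=k,\ \ K,C\ge0. \tag{2.1}$$

We work with this form from now on. By the Perron–Frobenius theorem, $e^{tG}$ has positive entries for $t>0$, and there are $b,r\in\mathbb R^n_{++}$ with

$$G^Tb=\lambda b,\qquad Gr=\lambda r,\qquad \lim_{t\to\infty}e^{-\lambda t}e^{tG}=rb^T. \tag{2.2}$$

For $q\in\mathbb R^n_{++}$ the Hamiltonian is

$$H(q)=\sup_{c\geq0}\{U(c)-\langle q,c\rangle\}=\sum_{i=1}^n h_iq_i^\beta,\qquad h_i=\frac{\gamma}{1-\gamma}\,p_i^{1/\gamma}.$$

We need the following results of [5] (Propositions 3.3 and 3.5 and Theorem 4.7, with the consumption operator there equal to the identity).

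**Proposition 2.2.** *For each $k\in\mathbb R^n_{++}$, the value $V(k)$ is finite and there is a unique optimal plan. On $\mathbb R^n_{++}$ the function $V$ is concave, homogeneous of degree $1-\gamma$ and continuously differentiable, and $\rho V=\langle(L+A)k,\mathrm DV\rangle+H(\mathrm DV)$.*

By Euler's identity $\langle k,\mathrm DV\rangle=(1-\gamma)V$, the HJB equation becomes

$$\langle Gk,\mathrm DV(k)\rangle+H(\mathrm DV(k))=0. \tag{2.3}$$

The *consumption rule* is the map $c$ on $\mathbb R^n_{++}$ given by $c_i(k)=(p_i/\partial_iV(k))^{1/\gamma}$. It is the optimal initial consumption at $k$ (see Lemma 3.1).

**Definition 2.3.** Two economies are *equivalent* if they have the same $G$, the same $\gamma$ and proportional vectors $p$.

By (2.1), equivalent economies have the same rule. Knowing $G$ amounts to knowing all the $w_{ij}$ and all the numbers $A_i-\rho/(1-\gamma)$, which are its column sums.

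The explicit solution of [5, Theorem 5.7] is

$$V_b(k)=\frac{\alpha^\gamma}{1-\gamma}\langle k,b\rangle^{1-\gamma},\qquad\alpha=-\frac{H(b)}{\lambda}>0,$$

with linear rule $k\mapsto Fk$, where $f_{ij}=\alpha^{-1}(p_i/b_i)^{1/\gamma}b_j$. We define the open cone

$$\Omega=\{k\in\mathbb R^n_{++}:V(k)\neq V_b(k)\}.$$

For undirected networks, that theorem shows that $\Omega$ is empty exactly when $w_{ij}\ge f_{ij}$ for all $i\neq j$.

## 3. Binding nodes and the Hessian of the value function

Fix $k\in\mathbb R^n_{++}$, let $(K,C)$ be optimal for (2.1), and put $Q_i=p_iC_i^{-\gamma}$. The following form of the maximum principle is proved in Appendix A.

**Lemma 3.1.** *The plan $C$ has a continuous, strictly positive version, and each $e^{G_{ii}t}Q_i(t)$ is non-increasing. There are non-negative Radon measures $\mu_i$ on $[0,\infty)$, without atoms and concentrated on $\{K_i=0\}$, such that*

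$$Q(t)=\mathrm DV(k)-\int_0^tG^TQ(s)\,ds-\mu([0,t]),\qquad t\ge0. \tag{3.1}$$

Variation of constants gives, for $0\le s\le t$,

$$Q(s)=e^{(t-s)G^T}Q(t)+\int_s^te^{(u-s)G^T}\mu(du)\ \ge\ e^{(t-s)G^T}Q(t). \tag{3.2}$$

We define the set of *binding nodes* and the subspace it generates:

$$S(k)=\{i:\mu_i\ne0\},\qquad X(k)=\operatorname{span}\big(\{b\}\cup\{(G^T)^me_i:\ i\in S(k),\ m\ge0\}\big).$$

The subspace $X(k)$ is $G^T$-invariant, and it takes finitely many values as $k$ varies.

**Lemma 3.2.** *We have $\mathrm DV(k)\in X(k)$ and $V(k)\le V_b(k)$. Moreover, $k\in\Omega$ if and only if $S(k)\ne\emptyset$. If $k\notin\Omega$, the optimal plan is the explicit one.*

*Proof.* Take $s=0$ in (3.2). The integral lies in $X(k)$. Pairing the inequality with $r$ shows that $e^{\lambda t}Q(t)$ is bounded. By (2.2), the distance from $e^{tG^T}Q(t)$ to $\mathbb Rb$ then tends to zero. Hence $\mathrm DV(k)\in X(k)$.

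Put $\kappa=(\alpha/\langle k,b\rangle)^\gamma$. If $S(k)=\emptyset$, then $\mathrm DV(k)$ is a positive multiple of $b$, and (2.3) forces it to be $\kappa b$. Euler's identity then gives $V(k)=V_b(k)$.

For general $k$, let $Q^\circ(t)=\kappa e^{-\lambda t}b$. Since $\frac d{dt}\langle Q^\circ,K\rangle=-\langle Q^\circ,C\rangle$ and $K\ge0$,

$$V(k)\le\int_0^\infty\big(H(Q^\circ)+\langle Q^\circ,C\rangle\big)dt\le\frac{\kappa^\beta H(b)}{\beta\lambda}+\kappa\langle k,b\rangle=V_b(k).$$

Equality forces $Q=Q^\circ$. This is the explicit plan, and (3.1) then gives $\mu=0$. ∎

Next we compare $(K,C)$ with an admissible pair $(\bar K,\bar C)$ that starts at $\bar k$ and has finite $J(\bar C)$. By (3.1) and integration by parts,

$$0\le\langle Q(T),\bar K(T)\rangle=\langle \mathrm DV(k),\bar k\rangle-\int_0^T\langle Q,\bar C\rangle dt-\int_0^T\langle\bar K,d\mu\rangle .$$

Also $\int_0^\infty\langle Q,C\rangle dt=(1-\gamma)V(k)=\langle \mathrm DV(k),k\rangle$. Letting $T\to\infty$, we obtain

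$$\int_0^\infty\!\big[U(C)+\langle Q,\bar C-C\rangle-U(\bar C)\big]dt+\int_0^\infty\!\langle\bar K,d\mu\rangle\le V(k)+\langle \mathrm DV(k),\bar k-k\rangle-J(\bar C). \tag{3.3}$$

Both integrands on the left are non-negative.

**Lemma 3.3.** *Let $k\in\Omega$ and $z\in\mathbb R^n$. If*
$$\delta(s):=V(k)+s\langle \mathrm DV(k),z\rangle-V(k+sz)=o(s^2)\quad\text{as }s\downarrow0,$$
*then $z\perp X(k)$.*

*Proof.* Fix $i\in S(k)$ and $T$ with $\mu_i([0,T])>0$. Apply (3.3) to the optimal pair $(K^s,C^s)$ from $k+sz$.

On $[0,T]$ the plan $C$ stays in a compact subset of $\mathbb R^n_{++}$. The bracket in (3.3) is therefore at least $\eta\min\{\|C^s-C\|,\|C^s-C\|^2\}$ there, for some $\eta>0$. This follows from strong concavity of $U$ on bounded sets when $\|C^s-C\|\le1$, and from convexity of the bracket along rays otherwise. Hence

$$\int_0^T\|C^s-C\|\,dt\le\frac{\delta(s)}\eta+\Big(\frac{T\delta(s)}\eta\Big)^{1/2}=o(s).$$

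It follows that $K^s(t)=K(t)+se^{tG}z+o(s)$ uniformly on $[0,T]$.

Now $K_i=0$ holds $\mu_i$-a.e., while $K_i^s\geq 0$ and $\int K_i^s\,d\mu_i\le\delta(s)=o(s)$. Therefore

$$\int_0^T\big|[e^{tG}z]_i\big|\,\mu_i(dt)=0 .$$

Since $\mu_i$ has no atoms, the analytic function $[e^{tG}z]_i$ has uncountably many zeros and so vanishes identically. Its derivatives at $0$ give $z\perp(G^T)^me_i$ for all $m$. Letting $t\to\infty$ and using (2.2) gives $z\perp b$. ∎

We use two standard facts. By Alexandrov's theorem [13, Theorem 13.51], the gradient of a concave $C^1$ function is differentiable a.e., with symmetric Jacobian. Also, if a function vanishes on a measurable set and is differentiable at a density point of that set, its derivative there is zero. Differentiating Euler's identity gives, a.e.,

$$\mathrm D^2V(k)\,k=-\gamma\,\mathrm DV(k). \tag{3.4}$$

**Theorem 3.4.** *For a.e. $k\in\mathbb R^n_{++}$, the range of $\mathrm D^2V(k)$ is $X(k)$.*

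*Proof.* For each of the finitely many possible subspaces $X$, the range lies in $X$ at almost every point of $\{k:\mathrm DV(k)\in X\}$. By Lemma 3.2, the range is therefore contained in $X(k)$ for a.e. $k$.

For the reverse inclusion, let $\mathrm D^2V(k)$ exist. If $k\in\Omega$, Lemma 3.3 gives $\ker \mathrm D^2V(k)\perp X(k)$, and symmetry gives the claim. If $k\notin\Omega$, then $X(k)=\mathbb R\,\mathrm DV(k)$ and (3.4) applies. ∎

In particular, the sets $\{k:X(k)=X\}$ are measurable. Almost everywhere on $\Omega$ the Hessian has rank at least two, because $X(k)$ contains $b$ and some $e_i$.

## 4. Poisson brackets and the HJB equation

Let $E$ be a set of positive measure on which $X(k)$ equals a fixed subspace $X$. Let $\mathcal N$ be the linear space of real-analytic functions $\Phi(k,q)$ on $\mathbb R^n_{++}\times\mathbb R^n_{++}$ such that $\Phi(k,\mathrm DV(k))=0$ for a.e. $k\in E$. Differentiating at density points, every $\Phi\in\mathcal N$ satisfies

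$$\mathrm D_k\Phi+\mathrm D^2V(k)\,\mathrm D_q\Phi=0\quad\text{at }(k,\mathrm DV(k)),\text{ for a.e. }k\in E. \tag{4.1}$$

For a matrix $B$ and a function $f(q)$, write

$$\ell_B=\langle Bk,q\rangle,\qquad\partial_Bf=\langle B^Tq,\mathrm Df\rangle.$$

Equation (2.3) says that $\ell_G+H\in\mathcal N$. The Poisson bracket is $\{\Phi,\Psi\}=\langle \mathrm D_k\Phi,\mathrm D_q\Psi\rangle-\langle \mathrm D_q\Phi,\mathrm D_k\Psi\rangle$. Direct computation gives

$$\{\ell_B+f,\ \ell_{B'}+g\}=\ell_{BB'-B'B}+\partial_Bg-\partial_{B'}f. \tag{4.2}$$

**Lemma 4.1.** *The space $\mathcal N$ is closed under Poisson brackets. If $f\in\mathcal N$ depends only on $q$, then $f=0$ on $X\cap\mathbb R^n_{++}$.*

*Proof.* The first claim follows from (4.1) and the symmetry of $\mathrm D^2V$.

For the second, (4.1) and Theorem 3.4 give $\mathrm Df(\mathrm DV(k))\perp X$ a.e. on $E$. So every derivative of $f$ in a direction of $X$ belongs to $\mathcal N$. Iterating over a basis of $X$, we find $k\in E$ such that $f|_X$ vanishes with all its derivatives at $\mathrm DV(k)\in X$. The claim follows because $f$ is analytic and $X\cap\mathbb R^n_{++}$ is connected. ∎

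We shall twice use an elementary fact. If a linear operator preserves $\mathcal N$, and $\mathcal N$ contains a finite sum of eigenfunctions with distinct eigenvalues, then $\mathcal N$ contains each of them.

**Proposition 4.2.** *The matrix $\mathrm D^2V(k)$ is irreducible for a.e. $k$.*

*Proof.* Otherwise there are a set $E$ as above and a non-empty proper set of nodes $I$ such that, on $E$, the Hessian commutes with the coordinate projection $\Pi$ onto $I$. By (3.4), $\mathrm D^2V\,\Pi k=-\gamma\Pi\, \mathrm DV$ there. Pairing (4.1) with $\Pi k$ shows that $\mathcal N$ is preserved by

$$\Phi\mapsto\langle\Pi k,\mathrm D_k\Phi\rangle-\gamma\langle\Pi q,\mathrm D_q\Phi\rangle .$$

Under this operator, $q_ik_j$ has eigenvalue $1_{j\in I}-\gamma1_{i\in I}$, and $q_i^\beta$ has eigenvalue $(1-\gamma)1_{i\in I}$. The component of $\ell_G+H$ with eigenvalue $1$ is $\sum_{i\notin I,\,j\in I}w_{ij}q_ik_j$, so this function belongs to $\mathcal N$. But it is strictly positive, because $L$ is irreducible. ∎

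The next lemma is the key step. Repeated brackets generate only a finite-dimensional space of matrices, while they can make the singularities of $H$ arbitrarily strong. For a set of nodes $I$, possibly empty, put $H_I=\sum_{i\in I}h_iq_i^\beta$.

**Lemma 4.3.** *Suppose that $\ell_B+H_I\in\mathcal N$ for a real matrix $B$. Let $x\in X$ satisfy $x_i\ne0$ for all $i\in I$. Then $[B^Tx]_j=0$ whenever $x_j=0$.*

*Proof.* Let $\mathcal R$ be the span of the functions $P(q)q_i^{\beta-l}$, where $i\in I$, $l\ge0$ is an integer and $P$ is a polynomial. Write $\operatorname{ad}_BM=BM-MB$. Take the bracket of $\ell_B+H_I$ with $\ell_G+H$, and repeat this $m$ times in all. By (4.2) and induction,

$$\ell_{\operatorname{ad}_B^mG}+\partial_B^mH+R_m\in\mathcal N\quad\text{for some }R_m\in\mathcal R .$$

Choose a real monic polynomial $\chi$ of even degree $N\ge2$ with $\chi(\operatorname{ad}_B)=0$. In the corresponding linear combination the terms containing $k$ cancel. By Lemma 4.1, there is $R\in\mathcal R$ with

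$$\chi(\partial_B)H+R=0\quad\text{on }X\cap\mathbb R^n_{++}. \tag{4.3}$$

Put $\beta_N=\beta(\beta-1)\cdots(\beta-N+1)$, which is non-zero. For suitable polynomials $P_{jl}$,

$$\chi(\partial_B)q_j^\beta=\beta_N[B^Tq]_j^N\,q_j^{\beta-N}+\sum_{l<N}P_{jl}(q)\,q_j^{\beta-l}.$$

Substitute $q=x+\zeta b$ in (4.3). The resulting identity holds for all large real $\zeta$. With principal branches of the powers, it extends by analytic continuation to the upper half-plane. Multiply it by $\zeta^{N-\beta}$ and let $\zeta\to0$ along the positive imaginary axis.

The terms belonging to indices $j$ with $x_j\ne0$ tend to zero, and these include all the terms of $R$. What remains is

$$\beta_N\sum_{j:\,x_j=0}h_j\,b_j^{\beta-N}\,[B^Tx]_j^N=0 .$$

The $h_j$ have a common sign and $N$ is even, so every term vanishes. ∎

**Theorem 4.4.** *Let $Z$ be a real $n\times n$ matrix. For a.e. $k$ such that $\langle Zk,\mathrm DV(k)\rangle=0$, the matrix $Z^T$ vanishes on $X(k)$.*

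*Proof.* It suffices to take $E$ and $X$ as above, assume $\ell_Z\in\mathcal N$, and prove that $Z^T$ vanishes on $X$.

*Step 1: reduction to a diagonal matrix.* For $x\in X$ and a node $j$, apply Lemma 4.3 with $I=\emptyset$ to the vector $x-(x_j/b_j)b$. It gives $[Z^Tx]_j=d_jx_j$, where $d_j=[Z^Tb]_j/b_j$. Thus $Z^T$ agrees on $X$ with $\Delta=\operatorname{diag}(d_1,\dots,d_n)$. Since $\mathrm DV\in X$ on $E$, we have $\ell_\Delta\in\mathcal N$.

By (4.1), $\Delta\,\mathrm DV=-\mathrm D^2V\,\Delta k\in X$ a.e. on $E$. Lemma 4.1, applied to $q\mapsto\langle z,\Delta q\rangle$ for $z\perp X$, gives $\Delta X\subseteq X$. Applying polynomials in $\Delta$ to $b$, we see that for each $j$ the space $X$ contains

$$x^{(j)}=\sum_{l:\,d_l\neq d_j}b_le_l .$$

*Step 2: the $d_j$ are all equal.* The operator $\{\ell_\Delta,\cdot\}$ preserves $\mathcal N$. Under it, $q_lk_m$ has eigenvalue $d_l-d_m$ and $q_l^\beta$ has eigenvalue $\beta d_l$.

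Suppose that $w_{ij}>0$ and $\omega:=d_i-d_j\ne0$. The component of $\ell_G+H$ with eigenvalue $\omega$ belongs to $\mathcal N$. It equals $\ell_B+H_I$, where

$$B_{lm}=w_{lm}1_{d_l-d_m=\omega},\qquad I=\{l:\beta d_l=\omega\}.$$

If $\gamma<1$, all the $h_l$ are positive. The component is then strictly positive, which is impossible.

Let $\gamma>1$, so that $\beta>0$. If $j\notin I$, Lemma 4.3 applies to $x^{(j)}$ and contradicts $[B^Tx^{(j)}]_j\ge w_{ij}b_i>0$. So $j\in I$, which means that $d_i=(1+\beta)d_j$ and $d_j\neq0$. Thus $|d|$ never decreases along an arc of the network, and it increases strictly along any arc on which $d$ changes. Every arc lies on a directed cycle, so $d$ changes on no arc.

In both cases $\Delta=d_1\mathrm{Id}$. Since $\ell_\Delta\in\mathcal N$ and $\langle k,\mathrm DV\rangle>0$, we conclude that $d_1=0$. ∎

## 5. Identification of the AK model on networks

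### 5.1. The general case

An economy satisfies the *rank condition* if

$$\det\big[e_i,\ G^Te_i,\ \dots,\ (G^T)^{n-1}e_i\big]\ne0\qquad\text{for all }i. \tag{5.1}$$

This is Kalman's condition for observability from each single node. It is unchanged if $G$ is replaced by $L+A$, and it implies that $X(k)=\mathbb R^n$ on $\Omega$. Below, primes refer to a second economy on the same nodes.

**Theorem 5.1.** *Suppose that the consumption rules of $\mathcal E$ and $\mathcal E'$ agree on a measurable set $E$, and that $E\cap\Omega$ has positive measure. Then:*

1. *$\gamma'=\gamma$, and $p'$ is proportional to $p$.*
2. *For a.e. $k\in E$, the matrix $(G'-G)^T$ vanishes on $X(k)$.*
3. *If $\mathcal E$ satisfies (5.1), the two economies are equivalent. In particular, their rules agree everywhere.*

*Proof.* At almost every point of $E$ the two rules have the same Jacobian. Differentiating $\partial_iV=p_ic_i^{-\gamma}$ and $\partial_iV'=p'_i(c'_i)^{-\gamma'}$ there gives

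$$\partial_j\partial_iV'=m_i\,\partial_j\partial_iV,\qquad m_i=\frac{\gamma'p_i'}{\gamma p_i}\,c_i^{\gamma-\gamma'} .$$

Both Hessians are symmetric, so $(m_i-m_j)\partial_j\partial_iV=0$. By Proposition 4.2, $m_1=\dots=m_n$ a.e. on $E$.

If $\gamma'\neq\gamma$, the ratios $c_i/c_j$ are then constant a.e. on $E$. So $\mathrm DV$ lies on a fixed line, and $\mathrm D^2V$ has rank at most one a.e. on $E$. This contradicts Theorem 3.4 on $E\cap\Omega$. Hence $\gamma'=\gamma$, and equality of the $m_i$ gives part 1.

Rescale $p'$ so that $p'=p$. Then $H'=H$, and $\mathrm DV'=\mathrm DV$ on $E$. Subtracting the two equations (2.3) gives $\langle(G'-G)k,\mathrm DV(k)\rangle=0$ on $E$. Theorem 4.4 yields part 2, and part 3 follows. ∎

The rank condition is generic. Results of this kind are familiar for weighted Laplacians [11]. Appendix A proves the version we need.

**Proposition 5.2.** *For each irreducible $W$, condition (5.1) holds for all $(A_1,\dots,A_n)$ outside a proper algebraic subset of $\mathbb R^n$.*

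When $\gamma$ and $p$ are known, finitely many observations suffice.

**Corollary 5.3.** *Assume (5.1) and $\Omega\neq\emptyset$. Let $\mathcal M$ be a linear space of matrices that has dimension $d$ and contains $G$. For a.e. $(k^1,\dots,k^d)\in\Omega^d$, the matrix $G$ is the only solution $B\in\mathcal M$ of the linear system*

$$\sum_{i=1}^np_i\,c_i(k^s)^{-\gamma}\Big([Bk^s]_i+\frac\gamma{1-\gamma}\,c_i(k^s)\Big)=0,\qquad s=1,\dots,d.$$

*One may take $d=n^2$ in general, and $d=n(n+1)/2$ for undirected networks.*

*Proof.* By (2.3), $G$ is a solution. Suppose that some non-zero $Z\in\mathcal M$ solves the first $s$ homogeneous equations. By Theorem 4.4, it violates the next one for a.e. $k^{s+1}\in\Omega$. So each new observation lowers the dimension of the solution set until that dimension is zero. Fubini's theorem concludes the proof. ∎

### 5.2. The role of the graph

We now drop the rank condition and suppose that the rule is known on all of $\mathbb R^n_{++}$. Call a node $i$ *dominating* if $w_{ij}>0$ for every $j\ne i$.

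**Proposition 5.4.** *If $i$ is not dominating, then $i\in S(k)$ for some $k\in\mathbb R^n_{++}$.*

*Proof.* See Appendix B. ∎

In particular, $\Omega\ne\emptyset$ as soon as one link is missing.

**Theorem 5.5.**

1. *If $\mathcal E$ has at most one dominating node, every economy with the same consumption rule on $\mathbb R^n_{++}$ is equivalent to $\mathcal E$.*
2. *Every connected undirected graph with at least two dominating nodes carries a continuum of pairwise inequivalent undirected economies with the same value function and the same consumption rule.*

*Proof of 1.* Since $\Omega$ is open and non-empty, Theorem 5.1 applies with $E=\mathbb R^n_{++}$. It remains to show that $G'=G$.

By Lemma 3.2, $(G'-G)^T\mathrm DV=0$ a.e., and hence everywhere by continuity. So $V$ is constant along any direction $z$ in the range of $G'-G$. Lemma 3.3 gives $z\perp X(k)$ for every $k\in\Omega$. By Proposition 5.4, at least $n-1$ components of $z$ vanish. As also $z\perp b$, we get $z=0$.

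*Proof of 2.* For $n=2$ this is contained in [5, Propositions 5.14 and 5.15]; see Section 5.3. Let $n\ge3$, and let nodes $1$ and $2$ be dominating. Give every edge weight $1$ and take all the $A_i$ equal, so that $b=\mathbf 1$. Fix $\rho$ and $\gamma$ as in Assumption 2.1, and let $p=(\varepsilon,\varepsilon,1,\dots,1)$.

Let $(K,C)$ be optimal from any $k\in\mathbb R^n_{++}$, and put $\sigma=\sum_iK_i$. Since $\dot\sigma=\lambda\sigma-\sum_iC_i$ and $\sigma\geq0$, for each $t$ there is $s\in[t+1,t+2]$ with $C_3(s)\le e^{2|\lambda|}\sigma(t)$. Let $\eta>0$ be the smallest entry of $e^{uG}$ over $u\in[1,2]$. By (3.2), $Q_l(t)\ge\eta Q_3(s)$. Hence, for $\varepsilon$ small enough independently of $k$,

$$C_l(t)\le(\varepsilon/\eta)^{1/\gamma}e^{2|\lambda|}\sigma(t)\le\sigma(t),\qquad l=1,2. \tag{5.2}$$

Now raise $w_{12}=w_{21}$ to $1+\theta$, with $\theta\ge0$. The new matrix is $G_\theta=G-\theta zz^T$, where $z=e_1-e_2$ is an eigenvector of $G$. The Frobenius eigenvalue is unchanged.

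Let $K^\theta$ be the path generated from $k$ by the same plan $C$ under $G_\theta$. Then $K^\theta-K\in\mathbb Rz$. So $K_l^\theta=K_l$ for $l\ge3$, and $\sum_iK_i^\theta=\sigma$. By (5.2),

$$\dot K_1^\theta\ge(G_{11}-1-\theta)K_1^\theta+\theta K_2^\theta,\qquad \dot K_2^\theta\ge\theta K_1^\theta+(G_{22}-1-\theta)K_2^\theta .$$

The off-diagonal coefficients are non-negative, so $K_1^\theta$ and $K_2^\theta$ stay strictly positive. Thus $C$ is admissible under $G_\theta$, and $V_\theta(k)\ge V(k)$.

The case $\theta=0$ shows that $\mu_1=\mu_2=0$. Therefore $X(k)\perp z$ and $\langle z,Q(0)\rangle=0$. By (3.1), $\langle z,Q(t)\rangle=0$ for all $t$, so (3.1) also holds with $G_\theta$ in place of $G$. The derivation of (3.3) then applies to pairs that are admissible under $G_\theta$, and gives $V_\theta(k)\le V(k)$. Hence $V_\theta=V$ for all $\theta\ge0$. ∎

### 5.3. The two-nodes and three-nodes cases

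For $n=2$, condition (5.1) always holds. Take two identical regions with productivity $A$, joined by an undirected link of weight $w$, and set

$$w^*=\frac{\rho-A(1-\gamma)}{2\gamma}.$$

If $w\ge w^*$, then $V=V_b$ does not depend on $w$ [5].

If $w<w^*$, consider the explicit plan in the original variables. The difference $K_1-K_2$ grows at rate $A-2w$, while the sum grows at the smaller rate $A-2w^*$. By Lemma 3.2, $\Omega$ contains every $k$ with $k_1\ne k_2$. So above the threshold the full rule does not identify $w$, and below it the rule on *any* set of positive measure identifies the economy.

The three-region example in [5, Section 5.3] has $(A_1,A_2,A_3)=(0.10,0.12,0.08)$, $w_{12}=0.04$ and $w_{23}=0.05$. For $w_{13}=0.02$, the numerical computations there indicate that $\Omega\ne\emptyset$. In that case

$$100(L+A)=\begin{pmatrix}4&4&2\\4&3&5\\2&5&1\end{pmatrix},$$

and the three determinants in (5.1), computed for this matrix, are $44$, $78$ and $-94$. Given $\gamma$, $p$ and $\rho$, almost any six observations in $\Omega$ therefore determine the three links and the three productivities.

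## Appendix A. Technical results

### Proof of Lemma 3.1

*Step 1: a lower bound on consumption.* Let $\psi\ge0$ have integral one on $[0,\infty)$, and put $\tilde C(t)=e^{G_{ii}t}\psi(t)e_i$. The non-negative path $y(t)=e^{G_{ii}t}\big(1-\int_0^t\psi\big)e_i$ satisfies $\dot y\le Gy-\tilde C$. By positivity of $e^{tG}$, the plan $\tilde C$ is admissible from $e_i$.

Hence $J(C+\varepsilon\tilde C)\le V(k+\varepsilon e_i)$. Subtract $J(C)=V(k)$, divide by $\varepsilon$ and apply Fatou's lemma to get

$$\int_0^\infty e^{G_{ii}t}Q_i\,\psi\,dt\le\partial_iV(k).$$

Since $\psi$ is arbitrary, $e^{G_{ii}t}Q_i(t)\le\partial_iV(k)$ a.e. Thus each $C_i$ is essentially bounded away from zero on bounded intervals.

*Step 2: the multipliers.* Let $\varphi\in C^1([0,\infty))$ have compact support. The path $K+\varepsilon\varphi e_i$ corresponds to the plan $C+\varepsilon(\varphi Ge_i-\dot\varphi e_i)$, which is non-negative for small $\varepsilon$ by Step 1. Suppose that $K_i+\varepsilon\varphi\ge0$ for small $\varepsilon>0$. The payoff of this plan is then at most $V(k+\varepsilon\varphi(0)e_i)$, and differentiation at $\varepsilon=0$ gives

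$$\Lambda_i(\varphi):=\partial_iV(k)\varphi(0)+\int_0^\infty\big(Q_i\dot\varphi-[G^TQ]_i\varphi\big)dt\ge0 .$$

This applies to every $\varphi\ge0$, so $\Lambda_i$ is a non-negative Radon measure $\mu_i$. It applies to both $\varphi$ and $-\varphi$ when $\varphi$ is supported in $\{K_i>0\}$, so $\mu_i$ is concentrated on $\{K_i=0\}$. Integration by parts gives (3.1) a.e., and we take its right side as our version of $Q$.

*Step 3: continuity.* By (3.1), $e^{G_{ii}t}Q_i$ is non-increasing. It is positive a.e., and hence locally bounded away from zero. So $C$ has finite one-sided limits and $K$ has one-sided derivatives.

If $\mu_i$ had an atom at $t$, then $K_i(t)=0$ and $t>0$. Also $Q_i$ would jump down and $C_i$ would jump up, so $\dot K_i(t+)<\dot K_i(t-)$. This is impossible at an interior minimum of $K_i$. Hence there are no atoms, and $Q$ and $C$ are continuous. ∎

### Proof of Proposition 5.2

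The determinants in (5.1) are polynomials in $A$, so it suffices to find one real $A$ at which none of them vanishes. After rescaling, we may work with $B=\operatorname{diag}(y)+\varepsilon W$, where $y$ has distinct entries.

For small $\varepsilon>0$, the matrix $B$ has simple eigenvalues $\nu_j\to y_j$. The corresponding eigenvectors $v^j$ satisfy $v^j_j=1$ and $v_i^j=\varepsilon[Wv^j]_i/(\nu_j-y_i)$ for $i\neq j$. Iterating this relation gives

$$v_i^j=\varepsilon^m\big(R_{ij}(y)+o(1)\big),\qquad R_{ij}(y)=\sum\prod_{s=1}^m\frac{w_{l_sl_{s-1}}}{y_j-y_{l_s}},$$

where the sum is over the shortest directed paths $j=l_0,\dots,l_m=i$.

The rational function $R_{ij}$ is positive when $y_j$ is the largest entry of $y$, so it is not identically zero. Choose $y$ at which no $R_{ij}$ vanishes. For small $\varepsilon$, all the $v_i^j$ are then non-zero.

For each $i$, the matrix with entries $\langle(B^T)^le_i,v^j\rangle=\nu_j^lv_i^j$, $0\le l<n$, is a Vandermonde matrix times an invertible diagonal matrix. It is therefore invertible, which proves (5.1). ∎

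## Appendix B. Proof of Proposition 5.4

Let $w_{ij}=0$ with $j\ne i$, and suppose that $i\notin S(k)$ for all $k$. Consider the endowments with $k_i=\varepsilon\le1$, $k_j=R\ge1$ and all other components equal to $1$. Fix $\tau\in(0,1]$. The constants $\Gamma_1,\dots,\Gamma_4$ below are positive and independent of $\varepsilon$, $R$ and $\tau$.

*Step 1: prices at time $\tau$ are small.* Euler's identity gives $R\,\partial_jV(k)\le(1-\gamma)V(k)$.

If $\gamma<1$, the right side is $O(R^{1-\gamma})$, because $V\le V_b$.

If $\gamma>1$, it is bounded. Indeed, node $i$ has positive inflow at the endowment $\mathbf 1-e_i$, so a small constant positive plan leads from there into $\mathbb R^n_{++}$. Continuing optimally, we obtain a plan with finite payoff that is admissible from all our endowments.

In both cases $\partial_jV(k)\to0$ as $R\to\infty$, uniformly in $\varepsilon$. By (3.2), $[e^{\tau G^T}Q(\tau)]_j\le\partial_jV(k)$, and $e^{\tau G^T}$ has positive entries. We may therefore fix $R$ so that $\|Q(\tau)\|\le\tau^\gamma$ for all $\varepsilon$.

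*Step 2: prices at time $0$ are small.* We claim that every node $l$ has a time $s_l\in[0,\tau]$ with $\mu_l([0,s_l])=0$ and $Q_l(s_l)\le\Gamma_1\tau^\gamma$.

If $\mu_l([0,\tau])=0$, take $s_l=\tau$. Otherwise $l\neq i$, so $k_l\ge1$, and $K_l$ has a first zero $t_l\le\tau$. From $\dot K_l\ge G_{ll}K_l-C_l$ we get $\int_0^{t_l}e^{-G_{ll}s}C_l(s)\,ds\ge1$. So $C_l(s_l)\ge e^{-|G_{ll}|}/\tau$ for some $s_l\le t_l$. Moreover $\mu_l([0,t_l])=0$, because $\mu_l$ has no atoms. This proves the claim.

By Lemma 3.1, $Q_l(t)\le e^{|G_{ll}|}Q_l(0)$ on $[0,1]$. Evaluating the $l$-th component of (3.1) at $s_l$, we find

$$\|Q(0)\|\le\Gamma_2\tau^\gamma+\Gamma_3\tau\|Q(0)\| .$$

If $\Gamma_3\tau\le1/2$, then $\|Q(0)\|\le2\Gamma_2\tau^\gamma$. Hence $C_i\ge\Gamma_4/\tau$ on $[0,1]$.

*Step 3: node $i$ cannot afford this consumption.* For $0<t\le1$,

$$0\le K_i(t)\le[e^{tG}k]_i-\frac{\Gamma_4}\tau\int_0^t[e^{sG}]_{ii}\,ds .$$

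Let $\varepsilon\to0$, divide by $t$, and let $t\to0$. Because $w_{ij}=0$, the large stock $R$ drops out, and we obtain $\Gamma_4/\tau\le\sum_lw_{il}$. This is false for small $\tau$. ∎
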